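\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{notation}[equation]{Notation}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mspec}{\mathfrak{mspec}}
\newcommand{\Ssp}{S_{\mathrm{sp}}}

\title{On the entropy of a state over time under unitary evolution}
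\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Let $A$ be the state over time that a member of the $(p,q,r)$-family assigns to a
finite-dimensional unitary process $(\rho,\Ad_U)$. A theorem of Fullwood and
Parzygnat states that $-\tr(A\log|A|)$ is the von~Neumann entropy of $\rho$. We give
a proof in a few lines, without finding the spectrum of $A$: in a suitable product
basis $\log|A|$ is diagonal, while the diagonal of $A$ consists of the eigenvalues of
$\rho$ and zeros. The proof covers singular states and the non-hermitian members of the
family, whether the entropy is read through $|A|=\sqrt{A^{\dag}A}$ or through the
eigenvalues of $A$. It also applies to $*$-isomorphisms of multi-matrix algebras and to
the partial trace of a product state.
\end{abstract}

\section{Introduction}

If a classical random variable $X$ evolves by a bijection $f$, then the joint
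distribution of $(X,f(X))$ is the distribution of $X$ padded with zeros, so the two have
the same entropy. For a quantum state $\rho$ evolving by a channel $\E$, the role of the
joint distribution is played by a \emph{state over time}
$\psi(\rho,\E)$~\cite{LeSp13,FJV15,PaFu23}. Even when $\E$ is unitary, this operator
generally has negative eigenvalues, and for some choices of $\psi$ it is not normal.
Nevertheless, the main theorem of Fullwood and Parzygnat~\cite[Theorem~5.1]{FuPa23}
asserts that in finite dimensions
\begin{equation}\label{eq:intro}
-\tr\Big(\psi(\rho,\Ad_U)\log\big|\psi(\rho,\Ad_U)\big|\Big)=S(\rho)
\end{equation}
for every state $\rho$, every unitary $U$, and every $\psi$ in their
\emph{$(p,q,r)$-family}. This identity is what makes their entropy of a process an
extension of the von~Neumann entropy. (Throughout, statement numbers and comparisons
refer to the 2023 arXiv version of Ref.~\cite{FuPa23}.)

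The proof in Ref.~\cite{FuPa23} determines the whole spectrum of $A=\psi(\rho,\Ad_U)$.
It reduces to a diagonal state and the identity channel, constructs an eigenbasis when
all coefficients are positive, passes to the general case by continuity of the
characteristic polynomial, and treats diagonalizability by a case analysis (Lemmas~5.7,
A.1, A.6, A.11 and~A.13 there). The eigenvalues that do not come from $\rho$ are found
to occur in opposite pairs, whose contributions cancel.

The later work known to us concerns particular members of the family. For the symmetric
bloom, Ref.~\cite{WPVF25} derives \eqref{eq:intro} by quoting the spectrum from
Ref.~\cite{FuPa23}, and the identity appears again in Section~5 of Ref.~\cite{FuYa26}.
Closest to the present work is Proposition~5.16 of Ref.~\cite{Fu26}, which takes $|A|$
to be the operator modulus and obtains the identity for the right and left blooms, under
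isometric dynamics and for any number of times. Moments of these two blooms are studied,
under the name of spacetime density matrices, in Refs.~\cite{MAP25,Guo25}.

In this work, we show that the spectrum of $A$ is not needed. If $\{v_i\}$ is an
orthonormal eigenbasis of $\rho$, then the diagonal of $A$ in the basis
$\{v_i\otimes Uv_j\}$ is precisely the classical joint distribution described above. In
the same basis $|A|$ is a diagonal matrix. Hence the off-diagonal entries of $A$ do not
contribute to $\tr(A\log|A|)$, and \eqref{eq:intro} becomes the classical statement.

The tools involved are standard. Evaluating the trace of a weighted permutation matrix
as a sum over fixed points is the mechanism of the familiar swap trick. That
$\psi(\rho,\id)$ is a weighted swap for diagonal $\rho$ is Lemma~A.11 of
Ref.~\cite{FuPa23}, and such matrices belong to a class whose block structure is well
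known (see Proposition~2.6 of Ref.~\cite{SiNe21}). Our contribution is to use the
diagonality of $A^{\dag}A$ and $A^2$ in place of the spectral analysis, for the entire
family at once. No result of the works just cited is assumed below.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} contains the
proof. In Section~\ref{sec:det}, we apply the same argument to the partial trace of a
product state.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the objects appearing in \eqref{eq:intro}, keeping the
terminology of Ref.~\cite{FuPa23}.

\begin{notation}
We write $\M_m$ for the algebra of complex $m\times m$ matrices, and
$\Ad_U(X)=UXU^{\dag}$. A \define{state} is a positive matrix of unit trace. The multiset
of eigenvalues of a matrix $A$, with algebraic multiplicities, is denoted by
$\mspec(A)$. We use the conventions $0\log0=0$ and $0^0=1$, so that $\rho^0=\one$ for
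every state $\rho$.
\end{notation}

\begin{definition}
Let $F$ be the \define{swap} on $\C^m\otimes\C^m$, given by $F(v\otimes w)=w\otimes v$.
The \define{channel state} of a channel $\E:\M_m\to\M_n$ is $\J[\E]=(\id\otimes\E)(F)$.
\end{definition}

\begin{remark}\label{rmk:swap}
In Ref.~\cite{FuPa23}, $F$ is written as $\mu^*(\one)$, where $\mu^*$ is the
Hilbert--Schmidt adjoint of the multiplication map. The two agree because
$\tr\big(F(X\otimes Y)\big)=\tr(XY)$ for all $X$ and $Y$.
\end{remark}

\begin{definition}
For $p\in[0,1]$, the \define{$p$-bloom} of a state $\rho$ and a channel $\E$ is
\[
\psi^{(p)}(\rho,\E)=(\rho^p\otimes\one)\,\J[\E]\,(\rho^{1-p}\otimes\one).
\]
The \define{$(p,q,r)$-family} consists of the functions
$\psi=r\psi^{(p)}+(1-r)\psi^{(q)}$ with $p,q,r\in[0,1]$. It includes the right bloom
$\psi^{(1)}$, the left bloom $\psi^{(0)}$, the symmetric bloom
$\frac12(\psi^{(0)}+\psi^{(1)})$, and the Leifer--Spekkens function $\psi^{(1/2)}$.
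\end{definition}

\begin{definition}
For a square matrix $A$, let $|A|=\sqrt{A^{\dag}A}$. The \define{entropy} and the
\define{spectral entropy} of $A$ are
\[
S(A)=-\tr\big(A\log|A|\big)
\qquad\text{and}\qquad
\Ssp(A)=-\sum_{z\in\mspec(A)}z\log|z|.
\]
Here $\log|A|$ is set to zero on $\ker|A|=\ker A$, a choice that does not affect
$A\log|A|$. The two quantities coincide on normal matrices, and on states they are the
von~Neumann entropy.
\end{definition}

\section{The entropy of a unitary process}\label{sec:main}

We now state Theorem~5.1 of Ref.~\cite{FuPa23}.

\begin{theorem}\label{thm:main}
Let $\psi$ belong to the $(p,q,r)$-family, let $\rho\in\M_m$ be a state, and let
$U\in\M_m$ be unitary. Then
\[
S\big(\psi(\rho,\Ad_U)\big)=\Ssp\big(\psi(\rho,\Ad_U)\big)=S(\rho).
\]
In particular, both entropies of $\psi(\rho,\id)$ equal $S(\rho)$.
\end{theorem}

\begin{remark}[Why two entropies appear]
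Remark~5.3 of Ref.~\cite{FuPa23} defines $|A|$ as $\sqrt{A^{\dag}A}$, which gives
$S(A)$, but evaluates the trace by the formula for $\Ssp(A)$. These can differ when $A$
is not normal, even if it is diagonalizable: for
$A=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$ one has
$S(A)=-\frac12\log2$ and $\Ssp(A)=0$. We therefore prove the theorem under both
readings. For the hermitian members of the family they are the same, and the second
paragraph of the next proof may be skipped.
\end{remark}

\begin{lemma}\label{lem:fixed}
Let $\{e_k\}$ be a finite orthonormal basis, let $k\mapsto k'$ be an involution of its
index set, and suppose $Ae_k=c_ke_{k'}$ with $c_k\in\C$. Then
\[
S(A)=\Ssp(A)=-\sum_{k=k'}c_k\log|c_k|.
\]
\end{lemma}

\begin{proof}
The $k$th diagonal entry of $A$ is $c_k$ if $k=k'$, and zero otherwise. Thus,
\begin{equation}\label{eq:fixed}
\tr(AD)=\sum_{k=k'}c_kD_{kk}\qquad\text{for every diagonal matrix }D.
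\end{equation}
The columns of $A$ are orthogonal, so $|A|$ is diagonal with entries $|c_k|$. Taking
$D=\log|A|$ gives the formula for $S(A)$.

The matrix $A^2$ is diagonal as well, with entries $c_kc_{k'}$. Since $z^2$ determines
$|z|$, there is a polynomial $g$ with $g(z^2)=\log|z|$ at every non-zero eigenvalue $z$
of $A$, and then $\Ssp(A)=-\tr\big(Ag(A^2)\big)$. By \eqref{eq:fixed}, this equals
$-\sum_{k=k'}c_k\,g(c_k^2)$, which is the desired sum because $c_k$ is an eigenvalue of
$A$ whenever $k=k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an orthonormal basis $\{v_i\}$ with $\rho v_i=\lambda_iv_i$, and consider the
orthonormal basis $e_{ij}=v_i\otimes Uv_j$ of $\C^m\otimes\C^m$. The operator
$\J[\Ad_U]=(\one\otimes U)F(\one\otimes U^{\dag})$ sends $e_{ij}$ to $e_{ji}$, while
$\rho^s\otimes\one$ multiplies $e_{ij}$ by $\lambda_i^s$. Hence,
\begin{equation}\label{eq:weights}
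\psi(\rho,\Ad_U)\,e_{ij}=c_{ij}\,e_{ji},\qquad\text{where}\quad
c_{ij}=r\lambda_j^{p}\lambda_i^{1-p}+(1-r)\lambda_j^{q}\lambda_i^{1-q}.
\end{equation}
The involution $(i,j)\mapsto(j,i)$ fixes exactly the pairs $(i,i)$, and
$c_{ii}=\lambda_i$. By Lemma~\ref{lem:fixed}, both entropies equal
$-\sum_i\lambda_i\log\lambda_i=S(\rho)$.
\end{proof}

\begin{remark}[Diagonalizability]
The proof makes no use of diagonalizability, which can in fact fail. For the right
bloom with $\rho=\mathrm{diag}(1,0)$ and $U=\one$, equation~\eqref{eq:weights} gives
$e_{21}\mapsto e_{12}\mapsto0$, a non-trivial Jordan block. Thus, the diagonalizability
asserted in Lemma~5.7 of Ref.~\cite{FuPa23} does not hold for all parameters and all
states. The list of eigenvalues given in that lemma is unaffected.
\end{remark}

The proof carries over to \emph{multi-matrix algebras} $\bigoplus_x\M_{m_x}$ (finite
direct sums), which we regard as algebras of block-diagonal matrices on
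$\bigoplus_x\C^{m_x}$. For such an algebra, the trace identity in Remark~\ref{rmk:swap}
gives $\mu^*(\one)=\sum_xF_x$, where $F_x$ is the swap on $\C^{m_x}\otimes\C^{m_x}$
extended by zero, and this element takes the place of $F$ in the channel state. We then
recover Corollary~5.11 of Ref.~\cite{FuPa23}.

\begin{corollary}
Let $\psi$ belong to the $(p,q,r)$-family, let $\E:\mathcal{A}\to\mathcal{B}$ be a
$*$-isomorphism of multi-matrix algebras, and let $\rho\in\mathcal{A}$ be a state. Then
$S\big(\psi(\rho,\E)\big)=\Ssp\big(\psi(\rho,\E)\big)=S(\rho)$.
\end{corollary}

\begin{proof}
A $*$-isomorphism matches the blocks of $\mathcal{A}$ with those of $\mathcal{B}$ and is
a unitary conjugation on each, so $\E$ is the restriction of $\Ad_U$ for some unitary
$U$. Choose the eigenbasis $\{v_i\}$ of $\rho$ so that each $v_i$ lies in a single
summand $\C^{m_x}$, and put $e_{ij}=v_i\otimes Uv_j$. Then $\J[\E]e_{ij}$ is $e_{ji}$ if
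$v_i$ and $v_j$ lie in the same summand, and zero otherwise. So \eqref{eq:weights} holds
for $\psi(\rho,\E)$ with some of the $c_{ij}$, $i\neq j$, replaced by zero, and
Lemma~\ref{lem:fixed} gives the same value as before.
\end{proof}

\section{Deterministic evolution}\label{sec:det}

We now turn to a unitary followed by a partial trace. Theorem~11.3 of
Ref.~\cite{FuPa23} computes the entropy of such a process for the symmetric bloom, when
the discarded subsystem is uncorrelated with the one that is kept. Although the result
is presented there as special to the symmetric bloom, Lemma~\ref{lem:fixed} gives it for
the whole family.

\begin{theorem}\label{thm:ptrace}
Let $\psi$ belong to the $(p,q,r)$-family, let $\tau\in\M_d$ and $\sigma\in\M_n$ be
states, and let $U\in\M_d\otimes\M_n$ be unitary. Put
$\rho=U^{\dag}(\tau\otimes\sigma)U$ and $\E=\tr_{\M_d}\circ\Ad_U$. Then
\[
S\big(\psi(\rho,\E)\big)=\Ssp\big(\psi(\rho,\E)\big)=S(\rho)=S(\tau)+S(\sigma).
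\]
\end{theorem}

\begin{proof}
Choose orthonormal bases with $\tau u_a=t_au_a$ and $\sigma w_i=s_iw_i$. The vectors
$v_{ai}=U^{\dag}(u_a\otimes w_i)$ form an orthonormal eigenbasis of $\rho$ with
eigenvalues $t_as_i$, and
$\E\big(|v_{bj}\rangle\langle v_{ai}|\big)=\delta_{ab}|w_j\rangle\langle w_i|$. Writing
$F=\sum_{a,b,i,j}|v_{ai}\rangle\langle v_{bj}|\otimes|v_{bj}\rangle\langle v_{ai}|$, we
obtain
\[
\J[\E]=\sum_{a,i,j}|v_{ai}\rangle\langle v_{aj}|\otimes|w_j\rangle\langle w_i|.
\]
So in the orthonormal basis $e_{aij}=v_{ai}\otimes w_j$, the operator $\J[\E]$ sends
$e_{aij}$ to $e_{aji}$, while $\rho\otimes\one$ multiplies $e_{aij}$ by $t_as_i$. It
follows that $\psi(\rho,\E)e_{aij}=c_{aij}e_{aji}$ for some scalars $c_{aij}$ with
$c_{aii}=t_as_i$. By Lemma~\ref{lem:fixed}, both entropies equal
$-\sum_{a,i}t_as_i\log(t_as_i)=S(\rho)=S(\tau)+S(\sigma)$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:ptrace} we have $\E(\rho)=\sigma$. With $A=\psi(\rho,\E)$, the
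conditional entropy $S(A)-S(\rho)$, the mutual information $S(\rho)+S(\sigma)-S(A)$, and
the information discrepancy $S(A)-S(\sigma)$ are therefore $0$, $S(\sigma)$, and
$S(\tau)$, respectively.
\end{remark}

\section{Concluding remarks}

In each of the processes considered here, the channel state permutes a product basis (or
annihilates some of its vectors), and the choice of $\psi$ only changes the weights on
the vectors that are moved. The entropy depends only on the weights on the fixed vectors,
which are the eigenvalues of $\rho$. This explains why the answer is independent of $p$,
$q$, and $r$.

Nothing specific to the logarithm was used. For $A=\psi(\rho,\Ad_U)$ as in
Theorem~\ref{thm:main}, taking $D=h(|A|)$ and $D=A^{2n}$ in \eqref{eq:fixed} gives
\[
\tr\big(A\,h(|A|)\big)=\tr\big(\rho\,h(\rho)\big)
\qquad\text{and}\qquad
\tr\big(A^{2n+1}\big)=\tr\big(\rho^{2n+1}\big)
\]
for every function $h:[0,\infty)\to\C$ and every integer $n\geq0$. For a general noisy
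channel the hypothesis of Lemma~\ref{lem:fixed} need not hold in any product basis, and
the argument does not address the subadditivity conjecture of Ref.~\cite{FuPa23}, whose
qubit-input case is proved in Ref.~\cite{FuYa26}.

\end{document}
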